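\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\poi}{Poisson}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title[Short proofs for games on multi-type trees]{Short proofs for combinatorial games on multi-type Galton-Watson trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two players alternately move a token down a bi-type binary Galton-Watson tree, one using the monochromatic edges and the other the remaining edges. Podder proved that draws in the normal and mis\`ere games, and escapes in the escape game, have probability $0$ except when every vertex has one child of each colour. We deduce this from a union bound and the inequality of arithmetic and geometric means. The argument shows that, outside the exceptional case, there is almost surely no infinite play at all. In place of binary branching, it needs only that the mean family sizes of the two colours add up to at most $4$. We also give a single short proof, for all three games and arbitrary offspring laws on finitely many colours, of Podder's description of the outcome probabilities as extremal fixed points. Finally, we recover Podder's results on bi-type Poisson trees, with one correction: one of the criteria for the absence of draws holds for the normal game but fails for the other two.
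\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns the \emph{normal}, \emph{mis\`ere} and \emph{escape} games on a multi-type Galton-Watson (GW) tree, in the form introduced by Podder \cite{podder}. Two players take turns to push a token away from the root, and the colours at the ends of an edge determine which of them may use it. The result that heads \cite{podder} is a $0$-$1$ dichotomy for draws on bi-type binary trees \cite[Theorem 1.4]{podder}. It is derived there from a general fixed point theorem \cite[Theorem 1.3]{podder}, as are the results on Poisson trees \cite[Theorem 1.5]{podder}. We give short proofs of the first two theorems in full, and of the third after a necessary correction. We use no result of \cite{podder}, and we do not discuss its further theorems on inequalities, continuity and forcing strategies.

\subsection{Earlier work}\label{subsec:earlier}
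Holroyd and Martin \cite{holroyd_martin} analyzed the three games on single-type GW trees. They obtain the outcome probabilities by truncating the game and iterating a generating function recursion, and they observe that the recursion for the escape game alternates between those for the other two games. The passage to the limit needs the fact that a player who can win can do so within a bounded number of moves. They prove this for the normal game by building a drawing strategy, and transfer it to the other games by modifying the graph \cite[Proposition 7]{holroyd_martin}. The fact itself, and its proof from the infinity lemma, go back to K\H{o}nig \cite{konig}; see \cite{schwalbe_walker} for the history. Related fixed point descriptions are known for games with longer moves \cite{bhasin_podder} and, by a theorem of Mio, for parity games on random branching trees \cite[Theorem 10]{michalewski_mio}.

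The fixed point theorem of \cite{podder} follows the plan of \cite{holroyd_martin}, with three compactness lemmas and ten recursions. To obtain the binary dichotomy, the recursions are then expanded into quartic polynomials, in order to show that a positive draw probability would have to decrease strictly on passing from one colour to the other and back. For each of the three games this takes a case distinction and the maximization of a two-variable cubic over a triangle, with some critical points located numerically. We know of no other proof of the dichotomy.

\subsection{What is simpler here}\label{subsec:novelty}
For the dichotomy we keep Podder's idea of a comparison around a cycle, but apply it to a different quantity: the probability that an infinite play \emph{exists}. This involves neither strategies nor the rule that names the winner, so the three games are handled together and the fixed point theorem is not needed. The colours along any play follow the pattern blue, blue, red, red, and so on. The question is therefore whether one periodic word is seen along a path, in the spirit of Benjamini and Kesten \cite{benjamini_kesten}. We answer it by the classical first moment argument for extinction (see \cite[Chapter I]{athreya_ney}). It is of course known that a finite tree admits no draw \cite{holroyd_martin}. The point here is that the players \emph{share} the children of each vertex. On a binary tree the four mean numbers of available moves thus have sum at most $4$, and so product at most $1$, even when the tree is supercritical.

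For the fixed point theorem, the truncation method remains that of \cite{holroyd_martin}. We record the rule of the game in two bits and apply K\H{o}nig's lemma to a winning strategy, so that one recursion and one compactness step cover every case, with no auxiliary graphs. On Poisson trees, an invariant box replaces the asymptotic location of fixed points in \cite{podder}. The derivative and convexity arguments in \S\ref{subsec:poisson} are Podder's.

\subsection{Main definitions}\label{subsec:defns}
\begin{defn}\label{defn:tree}
Let $[m]=\{1,\ldots,m\}$ be a set of colours and $\chi_1,\ldots,\chi_m$ probability distributions on $\mathbb{N}_0^m$. In the \emph{multi-type GW tree}, vertices reproduce independently, and a vertex of colour $j$ has $X_k$ children of colour $k$, where $(X_1,\ldots,X_m)\sim\chi_j$. We always condition on the colour of the root. Each vertex has finitely many children, but no moment assumption is made.
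\end{defn}

\begin{defn}\label{defn:games}
For each $j\in[m]$, fix a partition of $[m]$ into non-empty sets $S_{1,j}$ and $S_{2,j}$. The \emph{options} of player P$i$ at a vertex of colour $j$ are its children with colours in $S_{i,j}$. The whole tree is visible, the token starts at the root, and P1 and P2 alternately move it to one of their options. A player with no option on her turn is \emph{stuck}. A \emph{play} is a sequence of such moves that is infinite or ends with a player stuck.

Fix $\eps=(\eps_1,\eps_2)\in\{0,1\}^2$. When P$i$ is stuck, the play is won by her if $\eps_i=1$ and by her opponent if $\eps_i=0$. A player \emph{wins the game}, and her opponent \emph{loses} it, if she has a strategy under which every play is finite and won by her. If neither player wins, the game is a \emph{draw}. The \emph{normal}, \emph{mis\`ere} and \emph{escape} games are given by
\[
\eps=(0,0),\qquad \eps=(1,1)\qquad\text{and}\qquad \eps=(1,0).
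\]
\end{defn}

In the escape game, P1 is called \emph{Stopper} and wins every finite play, and P2 is called \emph{Escaper}. What we call a draw in this game is what \cite{holroyd_martin,podder} call a win for Escaper. Indeed, from a drawn position every move of Stopper and some move of Escaper leads to a drawn position, so Escaper can keep the play going forever.

\subsection{Notation}\label{subsec:notation}
For $i\in\{1,2\}$ we write $i'=3-i$. Given that the root has colour $j$ and P$i$ moves first, let $w_{i,j}$, $\ell_{i,j}$ and $d_{i,j}$ be the probabilities that she wins, loses and draws. Put $\bw_i=(w_{i,j}:j\in[m])$ and $\bl_i=(\ell_{i,j}:j\in[m])$.

We order $[0,1]^m$ coordinatewise by $\preceq$, with least element $\zero$ and greatest element $\one$. For a map $F$ from this cube to itself, $F^{(n)}$ is the $n$-th iterate and $\FP(F)$ the set of fixed points. With $(X_1,\ldots,X_m)\sim\chi_j$ and $0^0=1$, define
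\[
G_{i,j}(\bx)=\E\prod_{k\in S_{i,j}}x_k^{X_k},\qquad
H_i(\bx)=\big(1-G_{i,j}(\bx)+\eps_i\,G_{i,j}(\zero):j\in[m]\big).
\]
Each $H_i$ maps $[0,1]^m$ to itself, reverses the order, and is continuous by dominated convergence. Hence
\[
F_i=H_i\circ H_{i'}
\]
is continuous and preserves the order.

\subsection{Main results and organization of the paper}\label{subsec:results}
We begin with the fixed point theorem.

\begin{theorem}\label{thm:fixed}
For all offspring laws, every $\eps\in\{0,1\}^2$ and $i=1,2$,
\[
\bw_i=\min\FP(F_i)\qquad\text{and}\qquad \bl_i=\one-\max\FP(F_i).
\]
\end{theorem}

For the normal, mis\`ere and escape games, $(F_1,F_2)$ is the pair denoted in \cite{podder} by $(F_N,\mathcal F_N)$, $(F_M,\mathcal F_M)$ and $(F_E,\mathcal F_E)$ respectively. In the escape game, the quantities $\mathrm{esw}_j$, $\mathrm{ee}\ell_j$ and $\mathrm{es}\ell_j$ of that paper are $w_{1,j}$, $\ell_{2,j}$ and $d_{1,j}$. Thus Theorem~\ref{thm:fixed} contains all ten identities of \cite[Theorem 1.3]{podder}.

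The other two results are set in the \emph{bi-type model}: the colours are blue ($b$) and red ($r$), P1 uses the edges whose ends have the same colour, and P2 uses the others. The tree is \emph{binary} if each vertex has either $0$ or $2$ children. The binary case of the next statement contains \cite[Theorem 1.4]{podder}.

\begin{theorem}\label{thm:binary}
In the bi-type model, suppose that the mean number of children of a blue vertex and that of a red vertex add up to at most $4$, as they do for every binary tree.
\begin{enumerate}[(i)]
\item If vertices of both colours almost surely have exactly one blue and one red child, then $d_{i,j}=1$ for all $i,j$, in all three games.
\item In every other case, whatever the colour of the root and whoever starts, there is almost surely no infinite play, and $d_{i,j}=0$ for all $i,j$, in all three games.
\end{enumerate}
\end{theorem}

In the \emph{bi-type Poisson tree}, each vertex has $\poi(\lambda)$ children, where $\lambda>0$. Independently, each child inherits the colour of its parent with probability $p_b\in(0,1)$ if the parent is blue, and $q_r\in(0,1)$ if the parent is red. Put $\eps_3=\eps_1$, $\eps_4=\eps_2$ and
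\begin{gather*}
(\mu_1,\mu_2,\mu_3,\mu_4)=\lambda\,(p_b,\,1-p_b,\,q_r,\,1-q_r),\\
h_t(y)=e^{-\mu_t y}-\eps_t e^{-\mu_t},\qquad z=h_3(h_4(1)).
\end{gather*}

\begin{theorem}\label{thm:poisson}
On the bi-type Poisson tree, the following hold for all $i,j$.
\begin{enumerate}[(i)]
\item In all three games, $d_{i,j}\to1$ as $\lambda\to\infty$ with $p_b$ and $q_r$ fixed.
\item In the normal game, $d_{i,j}=0$ if
\begin{equation}\label{eq:cond_1}
\mu_1\mu_2\mu_3\mu_4\leqslant\exp\big\{\mu_1e^{-\mu_2z}+\mu_2e^{-\mu_3}+\mu_3e^{-\mu_4}\big\}.
\end{equation}
\item In all three games, $d_{i,j}=0$ if
\begin{equation}\label{eq:cond_2}
\mu_3e^{-\mu_4}\geqslant1\qquad\text{and}\qquad\mu_1e^{-\mu_2z}\geqslant1.
\end{equation}
The indices in \eqref{eq:cond_2} and in $z$ may be shifted cyclically by $2$, and in the normal and mis\`ere games by any amount.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:cond_2} specializes in the three games to (1.13), (1.14) and (1.15) of \cite{podder}. Condition \eqref{eq:cond_1}, with the value $z=\exp\{-\mu_3e^{-\mu_4}\}$ of the normal game, is (1.12) of \cite{podder}. The wording there applies it to all three games, although the proof is written only for the normal game. Remark~\ref{rem:counter} shows that it does not suffice for the other two.

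We prove Theorem~\ref{thm:fixed} in \S\ref{sec:fixed}. Theorem~\ref{thm:binary} is proved in \S\ref{subsec:binary}, independently of \S\ref{sec:fixed}, and Theorem~\ref{thm:poisson} in \S\ref{subsec:poisson}. The one outside result we use is K\H{o}nig's lemma \cite{konig}: a rooted tree in which each vertex has finitely many children is finite if it has no infinite path.

\section{Proof of Theorem~\ref{thm:fixed}}\label{sec:fixed}

For $n\geqslant0$ and $c\in\{0,1\}$, define the \emph{$(n,c)$-game} by adding one rule: as soon as $n$ moves have been made, play stops, and the player whose turn it is wins if $c=1$ and loses if $c=0$. By backward induction, this game is never a draw. Let $\bx_i^{n}$ be the vector, indexed by the colour of the root, of the probabilities that P$i$ wins it when she moves first. Thus $\bx_i^0=c\one$.

Moving first, P$i$ wins the $(n+1,c)$-game in exactly two disjoint cases: she has an option from which her opponent, moving first, loses the $(n,c)$-game; or she is stuck and $\eps_i=1$. Given the children of the root and their colours, the subtrees below them are independent GW trees. Hence $\bx_i^{n+1}=H_i(\bx_{i'}^{n})$, and so $\bx_i^{2n}=F_i^{(n)}(c\one)$.

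After $2n$ moves it is again the turn of P$i$. She therefore wins the $(2n,0)$-game if and only if she can force a win of the original game in fewer than $2n$ moves, and she loses the $(2n,1)$-game if and only if her opponent can do so. Now any winning strategy in the original game wins within a bounded number of moves: the plays consistent with it form a subtree with no infinite path, which is finite by K\H{o}nig's lemma. So these two sequences of events increase to the events that P$i$ wins and that she loses the original game, and
\begin{equation}\label{eq:limits}
\bw_i=\lim_{n\to\infty}F_i^{(n)}(\zero),\qquad \one-\bl_i=\lim_{n\to\infty}F_i^{(n)}(\one).
\end{equation}
By continuity, both limits are fixed points of $F_i$. By monotonicity, every fixed point $\bx$ satisfies $F_i^{(n)}(\zero)\preceq\bx\preceq F_i^{(n)}(\one)$ for all $n$, so it lies between the two limits. \qed

\section{Proofs of Theorems~\ref{thm:binary} and \ref{thm:poisson}}\label{sec:examples}

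In the bi-type model, a move of P1 preserves the colour under the token and a move of P2 changes it. We assign to each position a \emph{phase} $t$, read modulo $4$, as follows.
\begin{center}
\begin{tabular}{l|cccc}
phase $t$ & $1$ & $2$ & $3$ & $4$\\ \hline
player to move & P1 & P2 & P1 & P2\\
colour of the current vertex & blue & blue & red & red\\
colour of the options & blue & red & red & blue
\end{tabular}
\end{center}
Every move leads from phase $t$ to phase $t+1$. Let $N_t$ be the number of options in phase $t$, and let $\mu_t=\E N_t$; on the Poisson tree this agrees with our earlier notation. A blue vertex has $\mu_1+\mu_2$ children on average, and a red vertex has $\mu_3+\mu_4$.

\subsection{Proof of Theorem~\ref{thm:binary}}\label{subsec:binary}
In case (i) nobody is ever stuck, so each game is a draw.

For (ii), let $s_t$ be the probability that an infinite play exists when the game starts in phase $t$. Such a play exists if and only if one exists from some option, so
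\begin{equation}\label{eq:union}
s_t=\E\big[1-(1-s_{t+1})^{N_t}\big]\leqslant\mu_t\,s_{t+1}.
\end{equation}
When $s_{t+1}>0$, this union bound is strict unless $N_t\leqslant1$ almost surely.

Suppose that some $s_t$ is positive. By \eqref{eq:union}, all four are. The four ratios $s_t/s_{t+1}$ have product $1$, so the inequality of arithmetic and geometric means gives
\[
4\leqslant\frac{s_1}{s_2}+\frac{s_2}{s_3}+\frac{s_3}{s_4}+\frac{s_4}{s_1}\leqslant\mu_1+\mu_2+\mu_3+\mu_4\leqslant4.
\]
Equality in the second step forces $N_t\leqslant1$ almost surely for every $t$, and equality in the third then forces $N_t=1$. This is case (i).

In every other case, therefore, all the $s_t$ vanish. By K\H{o}nig's lemma the tree of all plays is then almost surely finite, and backward induction gives one of the players a winning strategy. \qed

\begin{remark}
The constant $4$ cannot be increased. Give each vertex one child of each colour, and give each blue vertex a further blue child with probability $\delta\in(0,1)$. The two means add up to $4+\delta$, and nobody is ever stuck.
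\end{remark}

\subsection{Proof of Theorem~\ref{thm:poisson}}\label{subsec:poisson}
Let $W_t$, $L_t$ and $D_t=1-W_t-L_t$ be the probabilities that the first player wins, loses and draws when the game starts in phase $t$. By Poisson thinning, $\E(1-y)^{N_t}=e^{-\mu_ty}$. Considering the first move gives
\begin{equation}\label{eq:one_step}
1-W_t=h_t(L_{t+1}),\qquad L_t=h_t(1-W_{t+1}).
\end{equation}

\emph{Part (i).} The map $F_1$ acts on the coordinates of phases $1$ and $3$, and $F_2$ on those of phases $2$ and $4$. Together they form the map $\Phi$ of $[0,1]^4$ given by
\begin{equation}\label{eq:Phi}
\Phi(\bx)_t=1-h_t\big(h_{t+1}(1-x_{t+2})\big)\leqslant\mu_t\,h_{t+1}(1-x_{t+2})+e^{-\mu_t}.
\end{equation}
By \eqref{eq:limits}, $(W_1,\ldots,W_4)=\lim_n\Phi^{(n)}(\zero)$. Put $\delta=\exp\{-\frac12\min_t\mu_t\}$, which decays exponentially in $\lambda$. By \eqref{eq:Phi}, $\Phi$ maps $[0,\frac12]^4$ into $[0,(\lambda+1)\delta]^4$. Once $(\lambda+1)\delta\leqslant\frac12$, it follows that $W_t\leqslant(\lambda+1)\delta$ for all $t$, and then $L_t\leqslant\delta$ by \eqref{eq:one_step}. Hence $D_t\geqslant1-(\lambda+2)\delta\to1$.

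\smallskip
For the other two parts, \eqref{eq:one_step} shows that $L_1$ and $1-W_1$ are fixed points of $K=h_1\circ h_2\circ h_3\circ h_4$, and that $D_{t+1}=0$ implies $D_t=0$. It thus suffices to show that $K$ has at most one fixed point in $[0,1]$.

\smallskip
\emph{Part (ii).} For $y\in(0,1]$, put $y_4=h_4(y)$, $y_3=h_3(y_4)$ and $y_2=h_2(y_3)$. In the normal game we have $y_4\geqslant e^{-\mu_4}$, $e^{-\mu_3}\leqslant y_3\leqslant z$ and $y_2\geqslant e^{-\mu_2z}$. So \eqref{eq:cond_1} gives
\[
K'(y)=\mu_1\mu_2\mu_3\mu_4\exp\{-\mu_1y_2-\mu_2y_3-\mu_3y_4-\mu_4y\}\leqslant e^{-\mu_4y}<1,
\]
and $K(y)-y$ is strictly decreasing.

\smallskip
\emph{Part (iii).} The derivative of $h_t\circ h_{t+1}$ is positive, and
\[
\frac{d}{dy}\log(h_t\circ h_{t+1})'(y)=\mu_{t+1}\big(\mu_te^{-\mu_{t+1}y}-1\big).
\]
Under \eqref{eq:cond_2}, therefore, $h_3\circ h_4$ is convex on $[0,1]$ with values in $[0,z]$, and $h_1\circ h_2$ is convex and increasing on $[0,z]$. Thus $K$ is convex, and two distinct fixed points in $[0,1]$ would force $K(1)\geqslant1$. But $K(1)<1$, because $h_1<1$ when $\eps_1=1$, and $h_2>0$ in the normal game. The permitted cyclic shifts preserve $(\eps_1,\ldots,\eps_4)$ and the form of \eqref{eq:one_step}, so the same argument covers them. \qed

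\begin{remark}\label{rem:counter}
Part (ii) fails for the mis\`ere and escape games. Take $\lambda=200$, $p_b=1/2$ and $q_r=1/200$, so that $(\mu_1,\ldots,\mu_4)=(100,100,1,199)$. Then \eqref{eq:cond_1} holds for any value of $z$, since $\mu_1\mu_2\mu_3\mu_4<2\cdot10^6<e^{100/e}$. In both games $\eps_3=1$, so $h_3(1-x)=e^{-1}(e^x-1)\leqslant x$ on $[0,1]$. For $\bx$ in the box $B=[0,0.4]^3\times[0,0.001]$, inequality \eqref{eq:Phi} gives
\[
\Phi(\bx)\preceq\big(101e^{-60},\ 0.1+e^{-100},\ e^{-119}+e^{-1},\ 200e^{-60}\big),
\]
so $\Phi(B)\subseteq B$. Hence $W_1\leqslant101e^{-60}$ and $W_2\leqslant0.4$, and \eqref{eq:one_step} gives $L_1\leqslant e^{-60}$. Thus $d_{1,b}=D_1>0.99$ in both games.
\end{remark}

\end{document}
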